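# Uniform Mini-Batches Are Optimal for Deep Entity-Relationship Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant Entity-Relationship Networks (EERNs) run in time linear in the size of a database, so large databases have to be sampled. Graham, Wang and Ravanbakhsh observed that sampling makes the relations sparser, and left the design of a careful sampling procedure open. We determine how much such a procedure can gain in the worst case. Consider a non-expansive network of depth $L=\Omega(\log(2/\rho))$ with mean pooling, on relations of density $\rho$ and maximum arity $r$. We show that
$$\Theta\big(\rho^{1-r}L^{2r}\big)$$
records are necessary and sufficient to estimate its output to a fixed accuracy. The upper bound is attained by keeping a uniformly random set of instances of each entity. The lower bound holds for every adaptive procedure, even one that knows the weights and the entire sparsity pattern. In particular, a network of logarithmic depth and width can force every estimator to read a constant fraction of the database.

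## 1 Introduction

A relational database can be stored as a collection of sparse tensors whose axes are entities. Graham, Wang and Ravanbakhsh [1] found all linear maps on this representation that commute with reordering the instances of each entity. These maps are computed by pooling and broadcasting, and stacking them gives an EERN. Every layer touches every record. The obstacle that [1] identifies for large databases is therefore mini-batch sampling.

The simplest batch keeps $b$ random instances of each entity, together with the records among them. If students take a fraction $\rho$ of all courses, a sampled student retains only about $\rho b$ grades. So $b$ has to exceed $1/\rho$, and a relation of arity $r$ then contributes at least about $\rho^{1-r}$ records. One might expect to do much better by following the links of the database, by looking for dense clusters, or by correcting the bias of a small batch.

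In this paper we show that, for deep networks and in the worst case, no such method improves on the simplest batch by more than a constant factor. The statement covers the dependence on both density and depth, at every arity $r\ge2$.

The lower bound has two parts. First, we build a relation of density about $\rho$ on which $L$ norm-preserving pooling layers compute a Walsh–Hadamard transform of $M\asymp\rho^{1-r}L^{2r}$ values. Second, we plant a signal in the attributes that a Lipschitz function detects after one such transform, but that cannot be detected from fewer than a constant fraction of the $M$ values.

## 2 Related Literature

Hartford et al. [2] experiment with subsampling for the single-relation case of EERN. Sampling methods for graphs include neighbour sampling [3], layer-wise sampling [4] and clustering [5]. The error of running a network on a random subsample has been bounded in several settings [6–8]. Our upper bound is a routine estimate of this type, with depth and density made explicit. The main contribution is the lower bound.

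Closest to our question is the work of Sato, Yamada and Kashima [9] on the query complexity of graph networks. For fixed depth $L$ and accuracy $\varepsilon$, they show that $\tilde O(\varepsilon^{-2L})$ queries suffice. They prove an $\Omega(\varepsilon^{-2})$ lower bound at depth one, and inapproximability for operations such as normalization and max pooling. Montanaro and Shao [10] prove a lower bound exponential in the approximate degree for estimating an entry of a function of a sparse matrix. These results do not determine the dependence on depth at a given density, which turns out to be polynomial.

The proof in [10] is a reduction from Forrelation [11], the problem of correlating one vector with the Hadamard transform of another. Our hard instance follows the same pattern. However, for each fixed $k$, the $k$-fold version on $M$ values has randomized query complexity $\tilde\Theta(M^{1-1/k})$ [12, 13], and we need $\Omega(M)$. We obtain it by using $O(\log M)$ channels and a nonlinear test. Hiding the signal in a random codeword is the idea of wiretap coding [14], and the Fourier estimate is in the spirit of lattice smoothing [15].

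Our transform uses two further known ideas. The wiring of the relation comes from the perfect-shuffle Fourier transform [16]. Values travel along it by exact amplitude amplification [17, 18], using row and column reflections like those of Szegedy's quantum walk [19]. All networks and algorithms below are classical.

## 3 Networks on Sparse Relational Data

A schema has entities $1,\dots,D$ and nonempty relations $R_1,\dots,R_J\subseteq[D]$. We put $r=\max_i|R_i|$ and assume $r\ge2$. As in the pooling implementation of [1, Appendix E], no entity is repeated within a relation.

In a database, entity $d$ has $N_d$ instances, and we write $N_S=\prod_{d\in S}N_d$. Relation $i$ has a set of *records* $\Omega_i\subseteq\prod_{d\in R_i}[N_d]$, and each record $a$ has an attribute $x_a$. The database has *density* $\rho$ if $\rho\le|\Omega_i|/N_{R_i}\le2\rho$ for all $i$. A record of $\Omega_i$ has weight $\mu_a=1/(J|\Omega_i|)$. For a signal $h$ that assigns a vector to each record, let $\|h\|_\mu^2=\sum_a\mu_a\|h_a\|^2$.

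**Pooling.** Let $S\subseteq[D]$, and let $I$ be a set of relations that all contain $S$. Group the records of these relations into *fibres* according to their instances on $S$. The operator $P_{S,I}$ replaces a signal by its weighted mean on each fibre, and by zero on the remaining relations. It is an orthogonal projection for $\|\cdot\|_\mu$. A linear layer is
$$\mathbf W=\mathrm{id}\otimes W_0+\sum_{S,I}P_{S,I}\otimes W_{S,I},$$
where the matrices $W_0$ and $W_{S,I}$ act on channels. This is the pooled layer of [1] on observed entries, with one normalizer per fibre. The lower bound uses only means within one relation and the global mean.

**Networks.** A network of depth $L$ computes
$$h^0_a=\phi_0(x_a),\qquad h^\ell_a=\phi_\ell\big(x_a,(\mathbf W_\ell h^{\ell-1})_a\big),\qquad f=\sum_a\mu_ah^L_a,$$
where $h^L$ is scalar. For example, $f$ may be an average training loss. The attributes range over a domain specified with the network, and reach the pointwise maps $\phi_\ell$ through skip connections. We restrict attention to networks that do not amplify errors in their hidden states. Fix a constant $w\ge2$.

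> **Definition 1 (Stable network).** A network is *stable* if, in every layer,
> 1. $\phi_\ell(x,\cdot)$ is 1-Lipschitz in the Euclidean norm for every attribute $x$;
> 2. $\mathbf W_\ell$ has operator norm at most 1 on every set of records with arbitrary positive weights;
> 3. $\sum_{S,I}\|W_{S,I}\|\le w$.
>
> A database is *admissible* for the network if $\|h^\ell_a\|\le1$ for all $a$ and $\ell$.

Unless called absolute, constants may depend on the schema and on $w$.

## 4 Sampling from Relational Data

**Estimators.** An estimator is given the network and all the sets $\Omega_i$. It reads attributes one record at a time, adaptively, with unlimited randomness and computation. Let $Q(L,\rho,\varepsilon)$ be the least number of reads that suffices to output $f\pm\varepsilon$ with probability at least $2/3$, for every stable network of depth $L$ and every admissible database of density $\rho$.

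**Uniform Batches.** Given $b\ge1$, keep each instance of entity $d$ independently with probability $p_d=\min(1,b/N_d)$. Keep a record if all its instances are kept. Give a kept record of relation $i$ the weight $\hat\mu_a=\mu_a/\prod_{d\in R_i}p_d$. Running the unchanged network on this weighted batch gives an output $\hat f$.

> **Claim 1.** For a stable network and an admissible database of density $\rho$, the uniform batch has at most $2J\rho b^r$ records in expectation, and
> $$\mathbb E|\hat f-f|\le(4wL+1)\sqrt{2^D/(\rho b)}.$$

The proof is in Appendix B.1. Taking $b\asymp L^2/(\rho\varepsilon^2)$ gives batches of $O(\rho^{1-r}(L/\varepsilon)^{2r})$ records, whatever the number of channels.

## 5 Optimality of Uniform Batches

### 5.1 A Relation That Computes a Hadamard Transform

Assume $R_1=\{1,\dots,r\}$. Let $t\ge0$ be an integer, let $n$ be a power of two, and put $c=2r-1$. The instances of every entity are the triples
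$$(u,j,\tau)\in\mathbb F_2^t\times[n]\times\mathbb Z_c .$$
Let $\mathrm{flip}$ change the first bit of $u$, and let $\mathrm{shift}$ rotate its bits by one position. Both are the identity if $t=0$.

The *type* of a tuple of instances of $R_1$ is $\tau_1+\dots+\tau_r\in\mathbb Z_c$. We name the $2(r-1)$ nonzero types by the pairs $(d,\pi)$ with $1\le d<r$ and $\pi\in\{\mathrm{flip},\mathrm{shift}\}$. A tuple belongs to $\Omega_1$ if it satisfies the equation for its type:
$$\text{type }0:\quad \sum_{e=1}^r u_e=0,\qquad\qquad \text{type }(d,\pi):\quad \pi^{-1}(u_d)+\sum_{e\ne d}u_e=0. \tag{1}$$
Every other relation $R_i$ consists of the tuples with $\sum_{e\in R_i}u_e=0$. A *$d$-line* is a fibre of $P_d:=P_{R_1\setminus\{d\},\{1\}}$.

> **Claim 2.** Every relation contains a fraction $2^{-t}$ of its possible tuples. Every $d$-line contains exactly one record for each choice of a type and of $j_d\in[n]$.

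*Proof.* Fix the instances of all entities of $R_1$ except $d$. The type determines $\tau_d$, equation (1) then determines $u_d$, and $j_d$ is free. In the other relations, any one of the strings $u_e$ is determined by the rest. ∎

**Example 1.** Take $r=2$ and $n=1$, with entities STUDENT and COURSE. A student with string $u$ takes three courses, whose strings are $u$, $\mathrm{flip}(u)$ and $\mathrm{shift}^{-1}(u)$. Every course has three students. Passing a value along a column of this matrix and then along a row applies $\mathrm{flip}$ or $\mathrm{shift}$ to its address.

The *cell* of a type-0 record $a$ is $\kappa(a)=(u_1,\dots,u_{r-1},j_1,\dots,j_r)$. The number of cells is
$$M=2^{t(r-1)}n^r,$$
and $|\Omega_1|=c^rM$. We regard cells as bit strings and write $H$ for the orthogonal Walsh–Hadamard matrix indexed by them.

The attribute of each record will include a *label*, which names its relation. In $\Omega_1$ the label also gives the type, the indices $j_d$, and the first bit of each $u_d$. The *encoding* of $X\in\mathbb R^M$ is the signal that equals $X_{\kappa(a)}$ on type-0 records and zero elsewhere.

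**Lemma 1.** *There is a stable sequence of $O(\sqrt n+t)$ layers with $O(n^2)$ channels that maps the encoding of every $X$ to the encoding of $HX$. Its pointwise maps are orthogonal matrices that depend only on labels. Every intermediate state of every record has the form $BX$, for a fixed matrix $B$ with $\|B\|_F\le2$.*

The cost $\sqrt n$ is that of amplitude amplification on a line. Because it is added to $t$, depth $L$ allows $n\asymp L^2$ as soon as $L$ exceeds a constant multiple of $t$. The proof is in Appendix B.2.

### 5.2 Hiding a Signal behind the Transform

**Lemma 2.** *There are absolute constants $p_0>0$ and $\Lambda\ge1$ with the following property. Let $K=42\cdot8^i$, with $i\ge1$ and $2^K\ge40M$. There are two distributions $\mathcal D_0,\mathcal D_1$ on pairs $(X,s)\in\mathbb R^{M\times K}\times\{\pm1\}^{M\times K}$, under both of which $X$ is standard Gaussian. There is also a function $\psi:\{\pm1\}^K\times\mathbb R^K\to[0,1]$, which is $(\Lambda/\sqrt K)$-Lipschitz in its second argument, such that:*

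*(a) Under $\mathcal D_e$, the average $\bar\psi=\frac1M\sum_\kappa\psi(s_\kappa,(HX)_\kappa)$ satisfies $|\bar\psi-e|\le1/8$ with probability at least $0.96$.*

*(b) If an algorithm adaptively reads at most $p_0M$ rows $(X_\kappa,s_\kappa)$, its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$ differ by at most $1/20$.*

The proof is in Appendix B.3. Together, the two lemmas match Claim 1.

> **Theorem 5.1.** Fix a schema of maximum arity $r\ge2$. There are constants $c_0,C_0,C_1>0$ such that, for all $\rho\in(0,1]$, $\varepsilon\in(0,1/2]$ and $L\ge C_0\log_2(2/\rho)$,
> $$c_0\,\rho^{1-r}L^{2r}\ \le\ Q(L,\rho,\varepsilon)\ \le\ C_1\,\rho^{1-r}(L/\varepsilon)^{2r}.$$
> The upper bound is attained by a uniform batch. For each $L$ and $\rho$, the lower bound holds for one sparsity pattern and one network. That network has $O(L^5)$ channels, and its pointwise maps are ReLU networks of size polynomial in $L$.

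The proof is in Appendix B.4. Since $f\in[-1,1]$, accuracy $1/2$ is a weak requirement. The bound also holds for arbitrarily large databases: replacing every instance by the same number of copies changes neither the density nor any hidden state. Taking $n=1$ in the proof gives the sparsest case.

**Corollary 5.2.** *For each $r\ge2$ and infinitely many $m$, there is an $r$-ary relation with $m$ records, $2r-1$ on each line, and a stable network of depth and width $O(\log m)$, for which estimating $f$ to within $1/2$ requires $\Omega(m)$ reads. In particular, any bound on $Q$ that is independent of the density is at least $2^{\Omega(L)}$.*

## Conclusion and Future Work

At fixed accuracy, and for depth at least a constant multiple of $\log(2/\rho)$, no sampling procedure for stable EERNs beats uniform sampling of instances by more than a constant factor in the worst case. Further savings need something outside this model, such as assumptions on the data or the trained weights, or a previous pass over the attributes.

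We have not determined the dependence on $\varepsilon$ as $\varepsilon\to0$, or the exact complexity for $L\ll\log(1/\rho)$. Self-relations are not treated. The constant $c_0$ given by our proof is very small, and we have not tried to optimize it.

## Broader Impact

This work is theoretical. It limits the guarantees that can be given for sampling from relational databases, and does not predict how particular samplers perform on real data.

## Appendix A: A Code and a Step Function

**The code.** Put $\delta=1/42$. For each $K=42\cdot8^i$ with $i\ge1$, there is a binary linear code $\mathcal C$ of length $K$ such that:

- its rate is at most $1/2$;
- every nonzero word of $\mathcal C^\perp$ has weight at least $\delta K$;
- a Boolean circuit of size polynomial in $K$ corrects any $\delta K$ errors.

This follows from standard facts on algebraic-geometry codes. By [20], there is a curve over $\mathbb F_{64}$ of genus $\mathfrak g\le8^i$ with more than $7\cdot8^i$ rational points. Take its one-point code of length $7\cdot8^i$ and degree $3\cdot8^i$. The code has dimension at most $3\cdot8^i+1$, designed distance $d^*=4\cdot8^i$, and dual distance at least $3\cdot8^i-2\mathfrak g+2>8^i$ [21, Chapter 2]. The basic decoder of [22] corrects $\lfloor(d^*-1-\mathfrak g)/2\rfloor\ge8^i$ errors by solving linear systems.

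Now write each symbol as six bits. Any $8^i$ bits lie in at most $8^i$ symbols. They are therefore uniform in a random codeword, which gives the dual distance, and errors in them are correctable. We write codewords as elements of $\{\pm1\}^K$ and dual codewords as subsets of $[K]$.

**The step function.** Put $\gamma=4^{-1/\delta}$. For every power of two $q$, the Rudin–Shapiro signs $\epsilon_0,\dots,\epsilon_{q-1}$ satisfy $|\sum_l\epsilon_lz^l|\le\sqrt{2q}$ on the unit circle [23]. Let $g:\mathbb R\to\{\pm1\}$ have period 1 and equal $\epsilon_l$ on $[l/q,(l+1)/q)$. Its Fourier coefficients are
$$\hat g_\xi=\Big(\sum_l\epsilon_le^{-\mathrm i\xi l/q}\Big)\int_0^{1/q}e^{-\mathrm i\xi y}\,dy,\qquad\xi\in2\pi\mathbb Z,$$
so $|\hat g_\xi|\le\sqrt{2/q}$. We fix $q$ so that $|\hat g_\xi|\le\gamma/4$ for all $\xi$.

## Appendix B: Proofs

### B.1 Proof of Claim 1

The expected batch size is $\sum_i|\Omega_i|\prod_{d\in R_i}p_d\le2J\rho b^r$.

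Put $\eta^2=2^D/(\rho b)$, and mark operators and states computed on the batch with a hat. We first show that, for a fixed signal with $\|h_a\|\le1$ and any $P=P_{S,I}$,
$$\mathbb E\|\hat Ph-Ph\|_{\hat\mu}^2\le16\eta^2. \tag{2}$$

Fix a fibre $F$, and let $\bar h$ be the mean of $h$ on it. For a record $a\in F$ of relation $i$, let
$$\chi_a=\prod_{d\in R_i\setminus S}\frac{\mathbf 1[a_d\text{ is kept}]}{p_d}.$$
Let $\chi_F$ be the corresponding product over $d\in S$. It has mean 1 and is independent of all the $\chi_a$. Define
$$Z=\frac1{\mu(F)}\sum_{a\in F}\mu_a\chi_a,\qquad V=\frac1{\mu(F)}\sum_{a\in F}\mu_a\chi_a(h_a-\bar h).$$
Then $\mathbb EZ=1$, $\mathbb EV=0$ and $\|V\|\le2Z$. The fibre contributes $\chi_F\,\mu(F)\|V\|^2/Z$ to the squared norm in (2), where the ratio is read as zero if $Z=0$.

Let $A$ be the set of entities outside $S$ on which $a$ and $a'$ are both defined and agree. Then
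$$\operatorname{Cov}(\chi_a,\chi_{a'})=\sum_{\emptyset\ne U\subseteq A}\ \prod_{d\in U}(p_d^{-1}-1)\ \le\sum_{\emptyset\ne U\subseteq A}N_U/b .$$
These covariances are nonnegative, so $\mathbb E\|V\|^2\le4\operatorname{Var}Z$. If $Z\ge1/2$, then $\|V\|^2/Z\le2\|V\|^2$. Otherwise $\|V\|^2/Z\le4Z\le8(1-Z)^2$. Hence the expected contribution of $F$ is at most $16\mu(F)\operatorname{Var}Z$.

By the density assumption, the records with prescribed instances on $S\cup U$ have total weight at most $1/(\rho N_SN_U)$. Summing the covariance bound over $a'$ and then over $a$ gives
$$\mu(F)\operatorname{Var}Z\le\eta^2/N_S. \tag{3}$$
There are at most $N_S$ fibres, which proves (2).

Stability gives
$$\|\hat h^\ell-h^\ell\|_{\hat\mu}\le\|\hat h^{\ell-1}-h^{\ell-1}\|_{\hat\mu}+\|\hat{\mathbf W}_\ell h^{\ell-1}-\mathbf W_\ell h^{\ell-1}\|_{\hat\mu}.$$
The signal $h^{\ell-1}$ does not depend on the batch, so (2) applies to it. Since $\hat h^0=h^0$ on the batch, Minkowski's inequality gives $(\mathbb E\|\hat h^L-h^L\|_{\hat\mu}^2)^{1/2}\le4wL\eta$. The total batch weight has mean 1, so Cauchy–Schwarz gives
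$$\mathbb E\Big|\hat f-\sum_a\hat\mu_ah_a^L\Big|\le4wL\eta .$$
Finally, $\sum_a\hat\mu_ah^L_a$ has mean $f$. Its variance is at most $\eta^2$, by nonnegativity of the covariances and (3) applied to the global mean. ∎

### B.2 Lemma 3 and Proof of Lemma 1

We first show how to spread a value over a line without losing any of its norm.

**Lemma 3.** *Let $A\subseteq\Omega_1$ be determined by labels and contain the same fraction $\nu\in(0,1/2]$ of every $d$-line. Using one auxiliary channel, $\lceil\nu^{-1/2}\rceil$ stable orthogonal layers map $z\mathbf 1_A$ to $\sqrt\nu\,z$, for every scalar signal $z$ on $\Omega_1$ that is constant on $d$-lines. The inverse map has the same cost. Every intermediate state at $a$ is $z(a)$ times a fixed vector of squared norm at most $\mathbf 1_A(a)+2\nu$.*

*Proof.* Let $T=\lceil\nu^{-1/2}\rceil$ and $\theta=\pi/(4T+2)$. Since $\sin\theta\le\sqrt\nu$, there is a unit vector $v\in\mathbb R^2$ with $v_1=\sin\theta/\sqrt\nu$. Define the projections
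$$\Pi_A=\mathbf 1_A\otimes e_1e_1^\top,\qquad \Pi=P_d\otimes vv^\top .$$
The map $\mathrm{id}-2\Pi_A$ is a pointwise sign change. The map $2\Pi-\mathrm{id}$ is a linear layer. It is orthogonal on every weighted set of records, and its only pooled matrix has norm 2.

Work on one line, with the normalized inner product. The signal $\alpha=\nu^{-1/2}\mathbf 1_Ae_1$ and the constant signal $\beta=v$ are unit vectors with $\langle\alpha,\beta\rangle=\sin\theta$. We have
$$\Pi_A\alpha=\alpha,\qquad\Pi_A\beta=\sin\theta\,\alpha,\qquad\Pi\beta=\beta,\qquad\Pi\alpha=\sin\theta\,\beta .$$
On the plane spanned by $\alpha$ and $\beta$, the two maps are therefore the reflections in the axes $\alpha^\perp$ and $\beta$, which meet at angle $\theta$. The product $(2\Pi-\mathrm{id})(\mathrm{id}-2\Pi_A)$ rotates $\beta$ towards $\alpha$ by $2\theta$. As $(2T+1)\theta=\pi/2$, its $T$-th power sends $\beta$ exactly to $\alpha$.

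Applying the reflections in reverse order thus sends $z\mathbf 1_Ae_1=\sqrt\nu z\alpha$ to $\sqrt\nu z\beta$. A pointwise rotation from $v$ to $e_1$ completes the map.

Every intermediate state is $\sqrt\nu z$ times a unit signal that is constant on $A$ and on its complement. Such a signal has pointwise squared norm at most $1/\nu$ on $A$, and at most $1/(1-\nu)\le2$ elsewhere. ∎

Applying Lemma 3 for $A$, and then its inverse for a set $A'$ of fraction $\nu'$, maps
$$z\mathbf 1_A\ \longmapsto\ \sqrt{\nu/\nu'}\;z\mathbf 1_{A'}.$$
We call this a *move* from $A$ to $A'$ along $d$. Moves with the same $d,\nu,\nu'$ can run on many channels at once while other channels stay fixed. The layers remain orthogonal, with one pooled matrix of norm 2.

*Proof of Lemma 1.* We use one stage for each $d=1,\dots,r-1$. Stage $d$ applies the Hadamard transform to the coordinates $u_d$ and $j_d$, and stage 1 also applies it to $j_r$. The product of the stages is $H$. Let $X'$ be the encoded vector at the start of a stage. It is an orthogonal image of $X$.

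**Folding.** Each type-0 record puts its value in channel $j_d$. Channel $j$ is now supported on the type-0 records with $j_d=j$, and by Claim 2 each $d$-line has exactly one of them. Move this channel along $d$ to all type-0 records. This scales it by $n^{-1/2}$.

Next, each type-0 record renames channel $j$ as $(j,j_r)$, and we make the same move along $r$. Channel $(j,j')$ of a type-0 record now holds $X'_\kappa/n$, where $\kappa$ is the record's cell with $(j_d,j_r)$ replaced by $(j,j')$. In particular, the state of a type-0 record does not depend on $j_d$, $j_r$ or the $\tau_e$. Folding takes $O(\sqrt n)$ layers.

**Transport.** Take a channel that is supported on type 0 and has this independence property. It is constant on the type-0 records of each $d$-line, so we may move it along $d$ to type $(d,\pi)$. The result is constant on the type-$(d,\pi)$ records of each $r$-line, since these differ only in $j_r$. We may therefore move it along $r$ back to type 0.

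All these sets have fraction $1/c$, so no scaling occurs. By (1), the value at address $(u_1,\dots,u_{r-1})$ arrives at the address with $u_d$ replaced by $\pi(u_d)$. Transport takes $O(1)$ layers and preserves the independence property.

**Butterflies.** Give each of the $n^2$ channels a spare channel, initially zero. Repeat the following $t$ times.

1. Records whose $u_d$ has first bit 1 swap each channel with its spare.
2. Transport the spares by $\mathrm{flip}$. Type-0 records with first bit 0 now hold their own value and their partner's. Those with first bit 1 hold zeros.
3. Apply $\frac1{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ to each channel and its spare.
4. Transport the spares by $\mathrm{flip}$, and repeat step 1.
5. Transport the main channels by $\mathrm{shift}$.

Steps 1–4 transform the first bit of $u_d$ and return the spares to zero. After $t$ rounds, every bit has been transformed and is back in its place. This takes $O(t)$ layers.

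**Unfolding.** Apply the Hadamard matrix of order $n$ to the channel index $j$, and in stage 1 also to $j'$. The state is now the folded form of the desired vector. Invert the folding.

**Norms.** Each channel value is a linear form in $X$, and $\|B\|_F^2$ is the sum of the squared norms of the forms at a record. We use the last assertion of Lemma 3 and $c\ge3$.

- In the first half of the fold along $d$, there are $n$ forms of squared norm 1, with $\nu=1/(cn)$. A record lies in $A$ for at most one of them. The total is at most $1+2/c$.
- In the first half of the fold along $r$, there are $n^2$ forms of squared norm $1/n$, with $\nu=1/(cn)$. A record lies in $A$ for at most $n$ of them. The total is at most $1+2/c$.
- In the second half of either fold, $\nu=1/c$ and the squared norms of the target forms sum to 1. The total is at most $1+2/c$.
- During the butterflies, there are $2n^2$ forms of squared norm at most $n^{-2}$, with $\nu=1/c$. The total is at most $2(1+2/c)\le4$.

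Unfolding retraces the folding of an orthogonal image of $X$, and pointwise orthogonal maps preserve $\|B\|_F$. ∎

### B.3 Proof of Lemma 2

**The distributions.** Take $\mathcal C,g,\delta,\gamma$ from Appendix A. Let $\tilde g(y)$ be the average of $g$ over $[y-\sigma,y+\sigma]$. It is piecewise linear and $(1/\sigma)$-Lipschitz. For independent standard Gaussians $y,y'$, dominated convergence gives $\mathbb E|\tilde g(y)-g(y+\sigma y')|\to0$ as $\sigma\to0$. Fix an absolute constant $\sigma\in(0,1/2]$ for which this expectation is at most $\delta/200$. Define $p_0$ by
$$(1+\sigma^{-2})^{p_0/2}=2 .$$

Let $X$ and $E$ be independent standard Gaussian $M\times K$ matrices. Put $Y=HX$ and $G=g(Y+\sigma E)$, with $g$ applied entrywise. Set
$$s_\kappa=\omega_\kappa\odot G_\kappa ,$$
where $\odot$ is the entrywise product. The words $\omega_\kappa$ are independent of each other and of $X,E$. They are uniform on $\mathcal C$ under $\mathcal D_0$, and uniform on $\{\pm1\}^K$ under $\mathcal D_1$.

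**Proof of (a).** Let $\Phi(\omega)=\min\{1,\operatorname{dist}(\omega,\mathcal C)/(\delta K)\}$, using Hamming distance. Its Lovász extension to $[-1,1]^K$ is
$$\Psi(z)=\frac12\int_{-1}^1\Phi\big(\operatorname{sgn}(z-y\mathbf 1)\big)\,dy .$$
It agrees with $\Phi$ on $\{\pm1\}^K$. For two points $z,z'$, the $k$-th signs differ on a set of thresholds of length $|z_k-z'_k|$. Hence
$$|\Psi(z)-\Psi(z')|\le\|z-z'\|_1/(2\delta K). \tag{4}$$
Define $\psi(s,y)=\Psi(s\odot\tilde g(y))$. By (4), it is $(\Lambda/\sqrt K)$-Lipschitz in $y$, with $\Lambda=1/(2\delta\sigma)$.

Since $s_\kappa\odot G_\kappa=\omega_\kappa$, inequality (4) and the choice of $\sigma$ give
$$\mathbb E|\psi(s_\kappa,Y_\kappa)-\Phi(\omega_\kappa)|\le1/400 .$$
Under $\mathcal D_0$ we have $\Phi(\omega_\kappa)=0$. A Hamming ball of radius $K/42$ has at most $2^{K/4}$ points. So under $\mathcal D_1$ we have $\Phi(\omega_\kappa)=1$, except with probability at most $2^{-K/4}\le1/400$. Thus $\mathbb E|\bar\psi-e|\le1/200$ under $\mathcal D_e$, and Markov's inequality proves (a).

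**A conditional moment bound.** Fix a set $\mathcal S$ of at most $p_0M$ cells. We claim that, for every column $k$, every set $\mathcal T$ of cells, and every value of the rows $X_{\mathcal S}$,
$$\Big|\mathbb E\Big[\prod_{\kappa\in\mathcal T}G_{\kappa k}\ \Big|\ X_{\mathcal S}\Big]\Big|\le\gamma^{|\mathcal T|}. \tag{5}$$

Let $\Gamma=H_{\mathcal T,\mathcal S}H_{\mathcal T,\mathcal S}^\top$. Its eigenvalues lie in $[0,1]$. All entries of $H$ have modulus $M^{-1/2}$, so $\operatorname{tr}\Gamma\le p_0|\mathcal T|$. Given $X_{\mathcal S}$, the vector $(Y_{\kappa k})_{\kappa\in\mathcal T}$ is Gaussian with covariance $\mathrm{id}-\Gamma$.

Averaging over $E$ replaces $g(y)$ by the absolutely convergent series $\sum_\xi\hat g_\xi e^{-\sigma^2\xi^2/2}e^{\mathrm i\xi y}$. Expand the product and take absolute values term by term. The conditional mean of $Y$ contributes only phases. With $\beta=1+\sigma^2$, the left side of (5) is at most
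$$(\gamma/4)^{|\mathcal T|}\sum_{\xi\in(2\pi\mathbb Z)^{\mathcal T}}\exp\Big(-\frac\beta2\|\xi\|^2+\frac12\xi^\top\Gamma\xi\Big). \tag{6}$$
Let $z\sim N(0,\Gamma)$, so that $e^{\xi^\top\Gamma\xi/2}=\mathbb Ee^{\langle\xi,z\rangle}$. Completing the square, the sum in (6) equals
$$\mathbb E\prod_{\kappa\in\mathcal T}\Big(e^{z_\kappa^2/(2\beta)}\sum_{\xi\in2\pi\mathbb Z}e^{-\beta(\xi-z_\kappa/\beta)^2/2}\Big).$$
The sum of a unimodal function over a grid is at most its maximum plus its integral divided by the spacing. Each inner sum is therefore at most $1+(2\pi)^{-1/2}<2$.

If $\lambda_l$ are the eigenvalues of $\Gamma$, then
$$\mathbb Ee^{\|z\|^2/(2\beta)}=\prod_l(1-\lambda_l/\beta)^{-1/2}\le(1-1/\beta)^{-\operatorname{tr}\Gamma/2}\le2^{|\mathcal T|}.$$
Here we used $1-\lambda/\beta\ge(1-1/\beta)^\lambda$ for $\lambda\in[0,1]$, and the definition of $p_0$. The sum in (6) is thus at most $4^{|\mathcal T|}$, which proves (5).

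**Proof of (b).** Under $\mathcal D_1$, the matrix $s$ is uniform and independent of $X$. For every word $\omega$,
$$\frac{2^K}{|\mathcal C|}\mathbf 1[\omega\in\mathcal C]=\sum_{\alpha\in\mathcal C^\perp}\prod_{k\in\alpha}\omega_k .$$
The density of $(X_{\mathcal S},s_{\mathcal S})$ under $\mathcal D_0$, relative to $\mathcal D_1$, is therefore
$$\mathcal L_{\mathcal S}=\sum_{(\alpha_\kappa)\in(\mathcal C^\perp)^{\mathcal S}}\Big(\prod_{\kappa\in\mathcal S}\prod_{k\in\alpha_\kappa}s_{\kappa k}\Big)\ \mathbb E\Big[\prod_{\kappa\in\mathcal S}\prod_{k\in\alpha_\kappa}G_{\kappa k}\ \Big|\ X_{\mathcal S}\Big].$$
The term in which every $\alpha_\kappa$ is empty equals 1. The columns of $G$ are independent given $X_{\mathcal S}$. Applying (5) to each column gives
$$|\mathcal L_{\mathcal S}-1|\le\Big(\sum_{\alpha\in\mathcal C^\perp}\gamma^{|\alpha|}\Big)^{|\mathcal S|}-1\le(1+2^K\gamma^{\delta K})^M-1=(1+2^{-K})^M-1\le\frac1{20}.$$

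This holds for every $\mathcal S$ of size at most $p_0M$ and for all observed values. Fix the random choices of an adaptive algorithm. The event that it reads exactly the set $\mathcal S$ and accepts is determined by $(X_{\mathcal S},s_{\mathcal S})$. Its probability under $\mathcal D_0$ is thus within a factor $1\pm1/20$ of its probability under $\mathcal D_1$. Summing over $\mathcal S$ and averaging over the random choices proves (b). ∎

### B.4 Proof of Theorem 5.1

#### B.4.1 The upper bound

Apply Claim 1 with $b=36\cdot2^D(4wL+1)^2/(\rho\varepsilon^2)$. Abandon the batch if it has more than $12J\rho b^r$ records. By Markov's inequality, this happens with probability at most $1/6$, and the error exceeds $\varepsilon$ with probability at most $1/6$.

#### B.4.2 The lower bound

Use the relations of Section 5.1. Choose $K=42\cdot8^i$ with $K\ge6\ln M+C_2$ and $K=O(1+\log M)$, where $C_2$ is a sufficiently large constant. Draw $(X,s)$ from $\mathcal D_0$ or $\mathcal D_1$. The attribute of a record is its label, together with $(X_\kappa,s_\kappa)$ if it has type 0 and cell $\kappa$.

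**The network.** Fix an integer constant $T_0$ such that
$$\lambda_0:=\frac{3cJ}{4\sqrt{T_0}}\le\frac1{16\Lambda}.$$
The network has work channels and one accumulator channel $A$, initially zero. It makes $T_0$ passes. Pass $l$ consists of the following steps.

1. Load $X_\kappa/(8\sqrt K)$ from the attribute into the work channels of type-0 records, and load zero elsewhere.
2. Apply Lemma 1 to the $K$ columns in parallel. Type-0 records now hold $(HX)_\kappa/(8\sqrt K)$.
3. Replace the work channels by the scalar $\lambda_0\big(2\psi(s_\kappa,(HX)_\kappa)-1\big)$ on type-0 records, and by zero elsewhere.
4. Replace this scalar by its global mean. Type-0 records have total weight $1/(cJ)$, spread equally over cells, so the mean is $\zeta=\lambda_0(2\bar\psi-1)/(cJ)$.
5. Replace $A$ by $\sqrt{1/l}\,\zeta+\sqrt{1-1/l}\,A$, and discard $\zeta$.

Step 3 has Lipschitz constant at most $16\Lambda\lambda_0\le1$ in the work channels. Step 4 is a projection, and step 5 is 1-Lipschitz by Cauchy–Schwarz. The accumulator is unchanged in steps 1–4. So the network is stable.

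By induction, $A=\sqrt l\,\zeta$ after pass $l$. Taking the final accumulator as $h^L$ gives
$$f=\tfrac34(2\bar\psi-1).$$
The network has $O(n^2K)$ channels and depth at most $C_3(\sqrt n+t)$, for a constant $C_3$.

**Admissibility.** During step 2, the work state of a record has norm $\|BX\|_F/(8\sqrt K)$, with $\|B\|_F\le2$. The function $X\mapsto\|BX\|_F$ is 2-Lipschitz and has mean at most $2\sqrt K$. By Gaussian concentration, it exceeds $4\sqrt K$ with probability at most $e^{-K/2}$.

These states vanish outside $\Omega_1$, so there are $O(M(\sqrt n+t))=O(M^2)$ of them to consider. For $C_2$ large enough, all have norm at most $1/2$ with probability at least $0.99$. The scalars in steps 3 and 4 have modulus at most $1/2$, and $|A|\le3/4$ throughout. Since $(1/2)^2+(3/4)^2<1$, the database is admissible with probability at least $0.99$.

**The number of reads.** Combine this with Lemma 2(a). With probability at least $0.95$, the database is admissible and
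$$f\le-\tfrac9{16}\ \text{ under }\mathcal D_0,\qquad f\ge\tfrac9{16}\ \text{ under }\mathcal D_1 .$$
An estimator with accuracy $1/2$ therefore outputs a negative number with probability at least $\frac23\cdot0.95>0.63$ under $\mathcal D_0$. Under $\mathcal D_1$ it does so with probability less than $0.37$. Reading a record reveals at most one row $(X_\kappa,s_\kappa)$. By Lemma 2(b), the estimator needs more than $p_0M$ reads.

**Parameters.** Put $t=\lfloor\log_2(1/\rho)\rfloor$, so that the database has density $\rho$. Put $C_0=2C_3$, and let $n$ be the largest power of two with $\sqrt n\le L/C_0$. Since $L\ge C_0(t+1)$, such an $n$ exists and the depth is at most $L$. Pad with identity layers. Then
$$p_0M\ge p_0\,(2\rho)^{1-r}\Big(\frac{L^2}{2C_0^2}\Big)^r,$$
which is the stated lower bound. Also $K=O(t+\log L+1)=O(L)$, so there are $O(L^5)$ channels. Appendix C gives the ReLU implementation. ∎

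For Corollary 5.2, take a single relation and $n=1$. Then $m=c^rM$, and both the depth and the number of channels are $O(t+1)=O(\log m)$.

## Appendix C: Implementation with ReLU Units

We show that each pointwise map can be computed by a ReLU network of size polynomial in $n$ and $K$. Labels are given in one-hot form.

Apart from step 3, the pointwise maps are composed of fixed linear maps and signed permutations of channels selected by a label. Before each selected permutation, and before step 3, clip the channels to $[-1,1]$. Clipping is 1-Lipschitz, and it changes nothing on the event of probability $0.99$ used above. For $z\in[-1,1]$ and a bit $e$,
$$ez=\operatorname{ReLU}(z+e-1)-\operatorname{ReLU}(-z+e-1).$$
This implements selection by a label, as well as multiplication by the signs $s_{\kappa k}$. After clipping, $\tilde g$ is evaluated only on $[-8\sqrt K,8\sqrt K]$, where it has $O(\sqrt K)$ linear pieces.

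It remains to compute $\Psi(z)$. A Boolean circuit of polynomial size computes the integer $\delta K\,\Phi(\omega)$. It runs the decoder and checks whether the result is a codeword within distance $\delta K$ of $\omega$. If so it returns that distance, and otherwise it returns $\delta K$.

Sort the coordinates of $z$ with min and max gates, obtaining
$$-1=z_{(0)}\le z_{(1)}\le\dots\le z_{(K)}\le z_{(K+1)}=1 .$$
Put $\Delta_l=z_{(l+1)}-z_{(l)}$ for $0\le l\le K$. Then
$$\min\{\operatorname{ReLU}(z_k-z_{(l)}),\ \Delta_l\}=\Delta_l\,\mathbf 1[z_k>z_{(l)}].$$
For each $l$, run the circuit on these values in $\{0,\Delta_l\}$, using $\min$ for AND and $y\mapsto\Delta_l-y$ for NOT. A fixed linear combination of the outputs equals $\Delta_l$ times the value of $\Phi$ on the sign pattern for thresholds between $z_{(l)}$ and $z_{(l+1)}$. Half the sum over $l$ is $\Psi(z)$. ∎
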